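\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Fi}{\bm{\mathcal{I}}}
\newcommand{\Senv}{\dot{S}^{y,\mathrm{env}}}
\newcommand{\smf}{\sigma^{\mathrm{mf}}}
\newcommand{\sco}{\bm{s}_{\mathrm{c}}}
\newcommand{\sma}{\bm{s}_{\mathrm{m}}}
\newcommand{\Phic}{\Phi_{\mathrm{c}}}

\begin{document}

\title[A short derivation of the learning-rate trade-off relation]{A short derivation of the learning-rate trade-off relation and its correction for position-dependent diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a bipartite overdamped Langevin system, the dissipation of a subsystem is constrained by its learning rate and the Fisher information. We derive this constraint, due to Matsumoto, Sasa and Dechant, by expanding one square. When the diffusion matrix is independent of position, three substitutions in the resulting identity give the learning rate matrix bound, the trade-off relation and the limit on negative dissipation, each with an exact remainder. The drift may be nonlinear and time dependent. These bounds were originally stated for position-dependent diffusion as well. We show that they are false in that generality, and obtain corrected bounds from the same identity. We also rederive the steady-state learning capacity, and show that an orthogonal transformation makes all steady-state learning rates vanish even in nonlinear systems.
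\vspace*{1ex}\\
\textbf{Keywords:} stochastic thermodynamics
\end{abstract}

\section{Introduction}\noindent
A subsystem that is monitored by another can draw heat steadily from its bath. Information thermodynamics reconciles this with the second law by adding an information flow, the learning rate, to the entropy balance of the subsystem \cite{Parrondo,Allahverdyan,HorowitzEsposito,Barato}. The resulting inequality is linear in the learning rate, and so does not by itself limit the cooling that a large information flow can produce.

Matsumoto, Sasa and Dechant \cite{MSD} found such a limit for overdamped Langevin systems. They arranged the learning rates into a matrix, identified the largest learning rate available under orthogonal transformations, and bounded the entropy production rate in terms of this matrix and the Fisher information. The bound implies a trade-off relation, quadratic in the learning rate, and a lower limit on the dissipation. Their derivation combines Jensen's inequality, a matrix Cauchy--Schwarz inequality, a trace inequality applied to matrix square roots, and a minimization. For constant diffusion, shorter Cauchy--Schwarz arguments give scalar bounds involving the conditional Fisher information; see Appendix E of \cite{MSD}, Ito \textit{et al} \cite{Ito}, and the sharper bound of Cho and Jeong \cite{ChoJeong}. These arguments do not give the matrix bound.

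In this work, we obtain the matrix and scalar bounds together from one identity. The only inequality used is that a square is non-negative. The tool is standard: it is the variational form of the short-time thermodynamic uncertainty relation \cite{Otsubo,DSI}, or equivalently a least-squares projection of the local mean velocity, as in force inference \cite{Frishman}. Our contribution is to note that, with trial fields linear in $\bm{\nabla}\ln p$, it replaces every step listed above.

For position-independent diffusion, we prove the bounds of \cite{MSD} in full. For position-dependent diffusion, which \cite{MSD} also allows, the bounds cannot be proved as stated, because they are false. We give counterexamples and prove corrected bounds that reduce to the original ones when the diffusion matrix is constant.

The paper is organized as follows. Section 2 fixes the notation and assumptions. Section 3 treats the learning capacity in the steady state. Section 4 contains the main result, the derivation of the trade-off relation. Section 5 discusses equality in linear systems and presents the counterexamples. Equation numbers quoted from \cite{MSD} are those of its arXiv version.

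\section{Setup and definition of learning rate matrix}
\subsection{Overdamped Langevin equation}
Let $\bm{x}\in\mathbb{R}^N$ obey the Ito equation $\dot{\bm{x}}=\bm{F}_t(\bm{x})+\bm{B}_t(\bm{x})\cdot\bm{\xi}$, where $\bm{\xi}$ is standard Gaussian white noise and $\bm{D}^x=\bm{B}\bm{B}\T/2$ is positive definite. This normalization is the one used for the entropy production rate and the examples in \cite{MSD}. The probability density $p$ satisfies
\begin{equation}
\label{FP}
\partial_t p=-\bm{\nabla}\cdot(\bm{\nu}^x p),\qquad
\bm{\nu}^x=\bm{F}-\bm{\nabla}\cdot\bm{D}^x-\bm{D}^x\bm{\nabla}\ln p .
\end{equation}
We omit time indices and write $\av{\cdot}$ for the average over $p$. Throughout, we assume that $p$ is smooth and positive, that the averages below are finite, and that we may differentiate under integrals and integrate by parts without boundary terms.

We split $\bm{x}=(\bm{y},\bm{z})$ and assume the bipartite form $\bm{D}^x=\mathrm{diag}(\bm{D}(\bm{y}),\bm{D}^z(\bm{z}))$. The symbols $\bm{\nu}$ and $\bm{D}$ without superscripts refer to subsystem $\bm{y}$. We allow $\bm{z}$ to be empty, so that every result also applies to the total system with an arbitrary diffusion matrix.

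\subsection{Entropy production rate and learning rate}
Let $p^y$ be the marginal density of $\bm{y}$. We use the score $\bm{s}$ and its marginal and conditional parts,
\begin{equation}
\bm{s}=\bm{\nabla}_y\ln p=\sma+\sco,\qquad
\sma=\bm{\nabla}_y\ln p^y,\qquad
\sco=\bm{\nabla}_y\ln p(\bm{z}|\bm{y}).
\end{equation}
Because $\int d\bm{x}\,\bm{\nabla}_y p=0$ and $\int d\bm{z}\,\bm{\nabla}_y p(\bm{z}|\bm{y})=0$, we have
\begin{equation}
\label{zero_mean}
\av{\bm{s}}=0,\qquad \av{\bm{A}(\bm{y})\sco}=0
\end{equation}
for any matrix-valued function $\bm{A}$ of $\bm{y}$ alone.

The partial entropy production rate, the dissipation and the learning rate of the subsystem are defined by
\begin{equation}
\sigma^y=\av{\bm{\nu}\T\bm{D}^{-1}\bm{\nu}},\qquad
\Senv=\av{\bm{f}\T\bm{D}^{-1}\bm{\nu}},\qquad
l^y=\av{\sco\T\bm{\nu}},
\end{equation}
where $\bm{f}=\bm{F}^y-\bm{\nabla}_y\cdot\bm{D}$. The dissipation is the usual Stratonovich average $\av{\bm{f}\T\bm{D}^{-1}\circ\dot{\bm{y}}}$. By (\ref{FP}), $\bm{f}=\bm{\nu}+\bm{D}\bm{s}$, and the Shannon entropy $S^y$ of $p^y$ changes at the rate $\dot{S}^y=-\av{\sma\T\bm{\nu}}$. This gives the entropy balance
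\begin{equation}
\label{balance}
\Senv=\sigma^y+\av{\bm{s}\T\bm{\nu}}=\sigma^y+l^y-\dot{S}^y .
\end{equation}
We also define the mean-flow term
\begin{equation}
\smf=\av{\bm{\nu}}\T\av{\bm{D}}^{-1}\av{\bm{\nu}},
\end{equation}
which is the Jensen bound on $\sigma^y$ of Leighton and Sivak \cite{Leighton}.

\subsection{Learning rate matrix and Fisher information}
The learning rate matrix of \cite{MSD} is $L_{ij}=\av{\nu^x_i\,\partial_j\ln p}+\dot{S}^i\delta_{ij}$, where $S^i$ is the Shannon entropy of $x_i$. Its diagonal elements are the learning rates of the individual coordinates. The bounds involve the following quantities:
\begin{equation}
\label{moments}
\bm{\Lambda}=\av{\bm{\nu}\bm{s}\T}=\bm{L}^{yy}-\mathrm{diag}(\dot{S}^i)_{i\in\bm{y}},\qquad
\Fi=\av{\bm{s}\bm{s}\T},\qquad
\Phi=\av{\bm{s}\T\bm{D}\bm{s}} .
\end{equation}
Here, $\Fi$ is the $\bm{y}$-block of the Fisher information matrix. It is invertible, because a normalizable density cannot be constant along a fixed direction. The scalar $\Phi$ is the diffusion-weighted Fisher information \cite{Wibisono}, and equals $\trace(\bm{D}\Fi)$ when $\bm{D}$ is independent of position. In the steady state, $\bm{\Lambda}=\bm{L}^{yy}$ and $\trace\bm{\Lambda}=l^y$.

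\section{Learning rate matrix and learning capacity}\noindent
In this section, we consider the total system ($\bm{y}=\bm{x}$) in the steady state. Then $\bm{L}=\av{\bm{\nu}\bm{s}\T}$ and $\trace\bm{L}=-\dot{S}^x=0$. The diffusion matrix may depend on position.

\subsection{Maximal learning rate}
Under a constant invertible transformation $\tilde{\bm{x}}=\bm{R}\bm{x}$, the velocity becomes $\bm{R}\bm{\nu}$ and the score becomes $(\bm{R}^{-1})\T\bm{s}$. Hence $\tilde{\bm{L}}=\bm{R}\bm{L}\bm{R}^{-1}$. If $\bm{R}$ is orthogonal, the coordinate along its row $\bm{e}\T$ therefore has the learning rate
\begin{equation}
l(\bm{e})=\bm{e}\T\bm{L}\bm{e}=\bm{e}\T\bm{L}^{\mathrm{sym}}\bm{e},\qquad
\bm{L}^{\mathrm{sym}}=\tfrac12(\bm{L}+\bm{L}\T).
\end{equation}
For a unit vector $\bm{e}$, this is a weighted mean of the eigenvalues of $\bm{L}^{\mathrm{sym}}$. Its maximum, the learning capacity of \cite{MSD}, is thus the largest eigenvalue, and its minimum is the smallest. Both are attained along eigenvectors.

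\subsection{Vanishing learning rates}
For a linear system, the steady state is Gaussian with mean $\bm{m}$ and covariance $\bm{\Xi}$, so that $\bm{s}=-\bm{\Xi}^{-1}(\bm{x}-\bm{m})$. If $\bm{\Xi}\bm{e}=\lambda\bm{e}$, then (\ref{FP}) gives
\begin{equation}
l(\bm{e})=-\frac{1}{\lambda}\av{(\bm{e}\T\bm{\nu})\,\bm{e}\T(\bm{x}-\bm{m})}
=-\frac{1}{2\lambda}\,d_t\av{[\bm{e}\T(\bm{x}-\bm{m})]^2}=0 .
\end{equation}
The learning rates therefore vanish along the principal axes, as found in \cite{MSD}.

Axes with this property also exist in nonlinear systems, by a classical argument for traceless matrices \cite{Fillmore}. The values of $l$ on an orthonormal basis sum to zero, so by continuity $l(\bm{e})=0$ for some unit vector $\bm{e}$. The restriction of the quadratic form $l$ to the orthogonal complement of $\bm{e}$ is again traceless. Repeating the argument gives an orthonormal basis on which $l$ vanishes.

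\section{Learning rates and dissipation}
\subsection{Trade-off relation for position-independent diffusion}
\label{sec_statement}
Suppose that $\bm{D}$ is independent of position. Then, at any time and for any drift,
\begin{align}
\sigma^y&\geq\trace\left(\bm{D}^{-1}\bm{\Lambda}\Fi^{-1}\bm{\Lambda}\T\right)+\smf,
\label{matrix_bound}\\
\sigma^y&\geq\frac{(\trace\bm{\Lambda})^2}{\trace(\bm{D}\Fi)}+\smf,
\label{scalar_bound}\\
\Senv&\geq-\frac14\trace(\bm{D}\Fi)+\smf .
\label{floor}
\end{align}
In the steady state, (\ref{balance}) turns (\ref{scalar_bound}) into the trade-off relation
\begin{equation}
\label{tradeoff}
\Senv\geq l^y+\frac{(l^y)^2}{\trace(\bm{D}\Fi)}+\smf .
\end{equation}
Inequality (\ref{matrix_bound}) contains (36) and (42) of \cite{MSD}. Inequalities (\ref{scalar_bound}) and (\ref{tradeoff}) are their (47) and (49), and (\ref{floor}) implies their (51).

\subsection{Derivation from one square}
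\label{sec_proof}
Let $\bm{g}(\bm{x})$ be a vector field with $\av{\bm{D}\bm{g}}=0$. Set $\bm{a}=\av{\bm{D}}^{-1}\av{\bm{\nu}}$ and $\bm{r}=\bm{\nu}-\bm{D}(\bm{a}+\bm{g})$. Expanding the square gives
\begin{equation}
\label{square}
\begin{split}
0\leq\av{\bm{r}\T\bm{D}^{-1}\bm{r}}
&=\sigma^y-2\av{(\bm{a}+\bm{g})\T\bm{\nu}}+\av{(\bm{a}+\bm{g})\T\bm{D}(\bm{a}+\bm{g})}\\
&=\sigma^y-\smf-2\av{\bm{g}\T\bm{\nu}}+\av{\bm{g}\T\bm{D}\bm{g}},
\end{split}
\end{equation}
because $\bm{a}\T\av{\bm{\nu}}=\bm{a}\T\av{\bm{D}}\bm{a}=\smf$ and $\bm{a}\T\av{\bm{D}\bm{g}}=0$. This step does not require $\bm{D}$ to be constant.

For constant $\bm{D}$, we may take $\bm{g}=\bm{M}\bm{s}$ with any constant matrix $\bm{M}$, since $\av{\bm{s}}=0$. By (\ref{moments}), inequality (\ref{square}) then reads
\begin{equation}
\label{master}
\sigma^y-\smf\geq2\trace(\bm{M}\bm{\Lambda}\T)-\trace(\bm{M}\Fi\bm{M}\T\bm{D}).
\end{equation}
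We substitute three matrices, with $\bm{1}$ denoting the identity and $\Phi=\trace(\bm{D}\Fi)$:
\begin{center}
\begin{tabular}{lll}
\toprule
$\bm{M}$ & Right-hand side of (\ref{master}) & Result\\
\midrule
$\bm{D}^{-1}\bm{\Lambda}\Fi^{-1}$ & $\trace(\bm{D}^{-1}\bm{\Lambda}\Fi^{-1}\bm{\Lambda}\T)$ & (\ref{matrix_bound})\\[2pt]
$(\trace\bm{\Lambda}/\Phi)\,\bm{1}$ & $(\trace\bm{\Lambda})^2/\Phi$ & (\ref{scalar_bound})\\[2pt]
$-\tfrac12\bm{1}$ & $-\trace\bm{\Lambda}-\Phi/4$ & (\ref{floor})\\
\bottomrule
\end{tabular}
\end{center}
In the last row, we use $\Senv=\sigma^y+\trace\bm{\Lambda}$ from (\ref{balance}). This completes the proof.

In each case, the two sides differ by exactly $\av{\bm{r}\T\bm{D}^{-1}\bm{r}}$. Equality therefore holds if and only if $\bm{\nu}=\av{\bm{\nu}}+\bm{D}\bm{M}\bm{s}$ with the corresponding $\bm{M}$.

The expansion (\ref{square}) is also the usual proof of the Cauchy--Schwarz inequality, so for one scalar bound taken alone it saves little over the arguments in \cite{MSD,Ito,ChoJeong}. The simplification lies in the result as a whole. The matrix bound costs no more than the scalar ones, and no bound is deduced from another. Jensen's inequality, Schur complements, matrix square roots and the chain rule for the Fisher information are not needed.

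\subsection{Trade-off relation for position-dependent diffusion}
\label{sec_general}
In \cite{MSD}, the bounds of Section \ref{sec_statement} are stated for $\bm{D}=\bm{D}(\bm{y})$, with $\av{\bm{D}}$ in place of $\bm{D}$. Section \ref{sec_counter} shows that these statements are false. Valid bounds follow from (\ref{square}). Below, a quotient with a vanishing denominator is read as zero; its numerator then vanishes too.

By (\ref{zero_mean}), we may take $\bm{g}=c\,\sco$ for any constant $c$. Writing $\Phic=\av{\sco\T\bm{D}\sco}$, we obtain $\sigma^y-\smf\geq2cl^y-c^2\Phic$. The choices $c=l^y/\Phic$ and $c=-1/2$, together with (\ref{balance}), give
\begin{align}
\Senv+\dot{S}^y&\geq l^y+\frac{(l^y)^2}{\Phic}+\smf,
\label{cond_tradeoff}\\
\Senv+\dot{S}^y&\geq-\frac14\Phic+\smf
\label{cond_floor}
\end{align}
at any time. For constant $\bm{D}$, these are the conditional Fisher information bounds in Appendix E of \cite{MSD}. Equation (\ref{zero_mean}) also gives $\av{\sma\T\bm{D}\sco}=0$, and so
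\begin{equation}
\label{chain}
\Phi=\Phic+\av{\sma\T\bm{D}\sma}>\Phic .
\end{equation}
Therefore, in the steady state and for any $\bm{D}(\bm{y})$,
\begin{equation}
\label{corrected}
\Senv\geq l^y+\frac{(l^y)^2}{\av{\bm{s}\T\bm{D}\bm{s}}}+\smf,\qquad
\Senv\geq-\frac14\av{\bm{s}\T\bm{D}\bm{s}} .
\end{equation}
These are (49) and (51) of \cite{MSD} with a single change: $\bm{D}$ stays inside the average that defines the Fisher information. The original steady-state forms remain valid whenever $\Phic\leq\trace(\av{\bm{D}}\Fi)$.

To extend (\ref{matrix_bound}) and (\ref{scalar_bound}), we subtract a constant from the trial field. For a constant matrix $\bm{M}$, let $\bm{g}_M=\bm{M}\bm{s}-\av{\bm{D}}^{-1}\av{\bm{D}\bm{M}\bm{s}}$, so that $\av{\bm{D}\bm{g}_M}=0$. Taking $\bm{g}=c\,\bm{g}_M$ with $c=\av{\bm{g}_M\T\bm{\nu}}/\av{\bm{g}_M\T\bm{D}\bm{g}_M}$ in (\ref{square}) gives, at any time,
\begin{equation}
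\label{corrected_matrix}
\sigma^y\geq\frac{\av{\bm{g}_M\T\bm{\nu}}^2}{\av{\bm{g}_M\T\bm{D}\bm{g}_M}}+\smf .
\end{equation}
When $\bm{D}$ is constant, this reduces to (\ref{matrix_bound}) for $\bm{M}=\av{\bm{D}}^{-1}\bm{\Lambda}\Fi^{-1}$ and to (\ref{scalar_bound}) for $\bm{M}=\bm{1}$.

\section{Examples}
\subsection{Linear systems}
Suppose that the drift is affine, the diffusion matrix is constant and $p$ is Gaussian. For the total system, $\bm{\nu}$ is affine in $\bm{x}$ and $\bm{s}=-\bm{\Xi}^{-1}(\bm{x}-\bm{m})$. Hence $\bm{\nu}=\av{\bm{\nu}}+\bm{C}\bm{s}$ for a constant matrix $\bm{C}$. It follows that $\bm{\Lambda}=\bm{C}\Fi$, so the remainder $\bm{r}$ vanishes and (\ref{matrix_bound}) is an equality, in agreement with \cite{MSD}.

Equality for linear systems is also claimed in \cite{MSD} for (\ref{tradeoff}). However, (\ref{cond_tradeoff}) and (\ref{chain}) show that (\ref{tradeoff}) is strict whenever $l^y\neq0$. For two correlated scalar variables in a linear steady state, it is (\ref{cond_tradeoff}) that becomes an equality. To see this, let $u$ be the deviation of $z$ from its conditional mean given $y$. Stationarity of the mean and variance of $y$ gives $\av{\nu}=\av{y\nu}=0$, so the affine function $\nu$ is a multiple of $u$. The conditional score is a nonzero multiple of $u$. Thus $\nu=cDs_{\mathrm{c}}$ with $c=l^y/\Phic$, and the remainder vanishes.

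\subsection{Counterexamples with position-dependent diffusion}
\label{sec_counter}
We first consider a total system with one variable, $D=1+x^2$ and $F=2x$, at an initial time when $p$ is the standard Gaussian. Then $s=-x$ and $\nu=x(1+x^2)$, so that
\begin{equation}
\sigma=4,\qquad\Lambda=-4,\qquad\mathcal{I}=1,\qquad\av{D}=2,\qquad\av{\nu}=0 .
\end{equation}
Inequality (36) of \cite{MSD} would give $4\geq8$. The error enters in their (31)--(32), where $\bm{D}$ is replaced by $\av{\bm{D}}$ inside an average in which $\bm{\nu}$ also fluctuates. Here, their (32) reads $4\geq\av{\nu^2}/\av{D}=11$.

The subsystem bounds fail even in a steady state with a bounded diffusion coefficient. Take two scalar variables, with
\begin{equation}
D(y)=1+\cos^2y,\qquad D^z=1,\qquad h(y)=5\sin y,\qquad u=z-h(y).
\end{equation}
In \ref{app_model}, we give a smooth drift for which the steady state is
\begin{equation}
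\label{model_state}
p=\frac{1}{2\pi}\exp\left(-\frac{y^2+u^2}{2}\right),\qquad\nu=-\frac12Dh'u .
\end{equation}
Under this density, $y$ and $u$ are independent standard Gaussian variables, $s_{\mathrm{c}}=h'u$ and $s=-y+h'u$. Therefore, $\Phic=\av{Dh'^2}$, $\mathcal{I}=1+\av{h'^2}$, $\smf=0$ and
\begin{equation}
\sigma^y=\frac{\Phic}{4},\qquad l^y=\Lambda=-\frac{\Phic}{2},\qquad\Senv=-\frac{\Phic}{4}.
\end{equation}
The corrected bounds (\ref{cond_tradeoff}) and (\ref{cond_floor}) hold with equality. On the other hand, each of (42), (47), (49) and (51) of \cite{MSD} reduces to $\Phic\leq\av{D}\mathcal{I}$. This is false, because
\begin{equation}
\label{violation}
\Phic-\av{D}\mathcal{I}=25\,\mathrm{Var}(\cos^2y)-\av{D}
=\frac{25}{8}(1-e^{-4})^2-\frac{3+e^{-2}}{2}>1 .
\end{equation}
Diffusion is fastest where $z$ is most sensitive to $y$, and the product of averages $\av{D}\mathcal{I}$ misses this correlation.

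\section{Conclusion}\noindent
For position-independent diffusion, we derived the learning rate matrix bound, the trade-off relation and the limit on negative dissipation from the single identity (\ref{square}). Its remainder determines when each bound is attained. For position-dependent diffusion, the bounds stated in \cite{MSD} are false in general, and the same identity gives the replacements (\ref{cond_tradeoff}), (\ref{cond_floor}), (\ref{corrected}) and (\ref{corrected_matrix}). The physical conclusion of \cite{MSD} survives: the steady-state cooling of a subsystem is limited by a Fisher information, once that information is weighted by the local diffusion matrix.

\appendix
\section{Derivation of (\ref{model_state}) and (\ref{violation})}
\label{app_model}
Let $p$ be the density in (\ref{model_state}), and choose the drift
\begin{equation}
F^y=D'-Dy+\frac12Dh'u,\qquad
F^z=-u-\frac12\left[(Dh')'+Dh'(h'u-y)\right].
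\end{equation}
The drift is smooth and grows at most linearly, and the noise amplitude is smooth and bounded, so the process does not explode. Using $\partial_y\ln p=h'u-y$ and $\partial_z\ln p=-u$ in (\ref{FP}), we find
\begin{equation}
\nu p=-\frac12Dh'u\,p=\partial_z\psi,\qquad
\nu^zp=-\partial_y\psi,\qquad\text{where}\quad\psi=\frac12Dh'p .
\end{equation}
The current is divergence free, so $p$ is stationary.

For (\ref{violation}), note that $D=1+\cos^2y$ and $h'^2=25\cos^2y$ give
\begin{equation}
\av{Dh'^2}-\av{D}\av{h'^2}=25\,\mathrm{Var}(\cos^2y).
\end{equation}
From $\av{\cos ky}=e^{-k^2/2}$, we obtain $\av{D}=(3+e^{-2})/2<2$ and
\begin{equation}
\mathrm{Var}(\cos^2y)=\frac14\left(\frac{1+e^{-8}}{2}-e^{-4}\right)=\frac{(1-e^{-4})^2}{8}>\frac{3}{25}.
\end{equation}

\end{document}
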